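# Convergence Radius of Pure Newton Method for Square Systems of Quadratic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the derivative of an operator be $L$-Lipschitz and have inverse bounded by $1/\mu$ in a ball of radius $\rho$ around the starting point. Classical theorems on the pure Newton method require an initial residual below $2\mu^2/L$, however large the ball is. The step-size rule of Polyak and Tremba raises this convergence radius to about $\mu\rho/2$. We determine how much of the gain is available without damping for square quadratic systems with Euclidean pre-image norm. For $L\rho/\mu\ge256$ the radius equals $\frac{\mu^2}{L}(L\rho/\mu)^{3/4}$ up to absolute constants. The guarantee holds in every dimension. A system in seven unknowns, on which the method cycles, shows that the exponent $3/4$ cannot be increased. Further examples show that the radius stays bounded for under-determined quadratic systems, and that no choice of norms in the Kantorovich or Mysovskikh theorem gives an exponent above $1/2$.

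## 1 Introduction

We consider the equation

$$P(x)=0, \tag{1}$$

with $P:\mathbb R^n\to\mathbb R^m$, $m\le n$. The system is *square* if $m=n$, and *quadratic* if the components of $P$ are polynomials of degree at most two. Unless stated otherwise, the pre-image norm is Euclidean and the image norm is arbitrary. In the ball $B_\rho=\{x:\|x-x_0\|\le\rho\}$ we impose the Lipschitz condition

$$\|P'(x)-P'(x')\|\le L\|x-x'\|,\quad \forall x,x'\in B_\rho, \tag{2}$$

and the non-degeneracy condition

$$\|P'(x)^T\lambda\|_*\ge\mu\|\lambda\|_*,\quad \mu>0,\quad\forall\lambda\in\mathbb R^m,\ \forall x\in B_\rho. \tag{3}$$

For square systems (3) means $\|P'(x)^{-1}\|\le1/\mu$. Two quantities are unchanged when $x$ and $P$ are rescaled:

$$h=\frac{L\|P(x_0)\|}{\mu^2},\qquad R=\frac{L\rho}{\mu}.$$

The first measures the initial residual, and the second measures the operational ball. Our goal is to find how large $h$ may be, as a function of $R$, for Newton method to converge without step-size control.

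### 1.1 Mysovskikh Theorem and Damped Newton Method

Newton method with step-sizes $\gamma_k$ is

$$z_k=\arg\min_{P'(x_k)z=P(x_k)}\|z\|,\qquad x_{k+1}=x_k-\gamma_kz_k. \tag{4}$$

It is called *pure* if $\gamma_k\equiv1$. The Kantorovich theorem [Kantorovich & Akilov, 1982] needs (3) only at $x_0$, and requires $h\le1/2$. Non-degeneracy in the whole ball gives a better constant [Mysovskikh, 1949], [Polyak, 1964].

**Proposition 1.** *Under* (2) *and* (3), *the pure method converges to a solution if $h<2$ and $2\sum_{j\ge0}(h/2)^{2^j}<R$.*

Thus a large ball is of little use in this theorem. The damped method does benefit from it, as the main theorem of [Polyak & Tremba, 2017a] implies.

**Proposition 2.** *Under* (2) *and* (3), *let $R\ge2$ and $h\le(R-1)/2$. Then method* (4) *with $\gamma_k=\min\{1,\mu^2/(L\|P(x_k)\|)\}$ converges to a solution and makes at most $2h$ damped steps.*

Related methods are studied in [Deuflhard, 2004] and [Nesterov, 2007]. For general operators both propositions have the right order. In particular, [Yudin & Gasnikov, 2026] prove that Gauss–Newton-type methods need order $h$ linearizations on a non-polynomial scalar equation. They also exhibit a rational function of one variable which satisfies (2), (3) with $\rho=\infty$ and makes the pure method cycle.

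### 1.2 Convergence Radius for Quadratic Systems

A quadratic operator has a constant second derivative. With $Q(z)=\frac12P''[z,z]$ we have

$$P(x+z)=P(x)+P'(x)z+Q(z),\qquad P(x)-P(x')=P'\Big(\frac{x+x'}2\Big)(x-x'). \tag{5}$$

The second identity is the standard tool for proving injectivity of quadratic maps, see e.g. [Lomelí & Meiss, 1998].

Quadratic equations were studied in [Rall, 1961], and they are a principal application in [Polyak & Tremba, 2017b]. We know of no published condition on $h$ for the pure method on this class which allows $h$ to grow without bound with $R$.

Let $h_*(R)$ be the supremum of all $\bar h$ with the following property: the pure method is well defined and converges to a solution for every square quadratic system, of any dimension, which satisfies (2), (3) with $L\rho/\mu=R$ and $h\le\bar h$. The *convergence radius* of the class, in the sense of [Polyak & Tremba, 2017a], is $h_*(R)\mu^2/L$. Propositions 1 and 2 suggest two possibilities, bounded $h_*$ and linear growth. Neither occurs.

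## 2 Convergence Radius of Pure Newton Method

**Theorem.** *Let $R\ge256$.*

*(a) Let a square quadratic system satisfy* (2), (3) *with Euclidean pre-image norm. If*

$$\|P(x_0)\|\le\frac1{64}\,\frac{\mu^2}{L}\,R^{3/4}, \tag{6}$$

*then the pure Newton method stays in $B_\rho$ and converges to a solution $x_*$. Moreover,*

$$\|x_k-x_*\|\le325\,\frac{\|P(x_0)\|^2}{\mu^2\rho}\;2^{-\lfloor (k-1)/2\rfloor},\qquad k\ge1. \tag{7}$$

*(b) There is a square quadratic system in seven unknowns, satisfying* (2), (3) *in Euclidean norms, such that*

$$\|P(x_0)\|\le47\,\frac{\mu^2}{L}\,R^{3/4}$$

*and the pure Newton method enters a cycle of period six.*

*Consequently, $\frac1{64}R^{3/4}\le h_*(R)\le47R^{3/4}$.*

Part (a) improves Proposition 1 on this class by an unbounded factor. Part (b) shows where the improvement ends: the radius of Proposition 2 is still larger by a factor of order $R^{1/4}$.

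Estimate (7) is given in its simplest form. The proof also shows that the usual region of quadratic convergence is reached in $O(\log\log R)$ steps. We begin with the example.

### 2.1 A Cycle of Newton Method

**Proof of part (b).** Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, with indices taken modulo 3. Put $Se_j=e_{j+1}$ and $\ell(a)=a_1+a_2+a_3$. Let $M=R/14$ and $\varepsilon=M^{-1/2}<1$. For $x=(t,a,b)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$ define

$$\begin{aligned}
P_1&=t-\sqrt\varepsilon,\\
P_2&=(I+S)a+M\,b\times a+t^2e_2-\varepsilon(e_1+e_2),\\
P_3&=M\big(b-\ell(a)a\big).
\end{aligned}\tag{8}$$

Take $x_0=0$ and $\rho=1/2$. Write

$$c=P_3(x),\qquad f=(I+S)a+t^2e_2-\varepsilon(e_1+e_2).$$

Since $a\times a=0$, we have $P_2=f+c\times a$. Therefore the linear system $P'(x)(\dot t,\dot a,\dot b)=(y_1,y_2,y_3)$ is equivalent to

$$\begin{aligned}
\dot t&=y_1,\\
(I+S)\dot a+c\times\dot a&=y_2-2ty_1e_2-y_3\times a,\\
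\dot b&=y_3/M+\ell(\dot a)a+\ell(a)\dot a.
\end{aligned}\tag{9}$$

*The constants.* For all $c$ and $v$,

$$\langle(I+S)v+c\times v,\,v\rangle=\tfrac12\|v\|^2+\tfrac12\ell(v)^2\ge\tfrac12\|v\|^2 .$$

So $P'$ is invertible everywhere. Let $\|x\|\le1/2$ and $\|y\|=1$. The right-hand side of the second equation in (9) has norm at most $\sqrt{1+4t^2+\|a\|^2}\le\sqrt2$. Hence

$$|\dot t|\le1,\qquad\|\dot a\|\le2\sqrt2,\qquad\|\dot b\|\le1+2\sqrt6<6,$$

and (3) holds with $\mu=1/7$.

For a unit vector $x$, the two non-zero blocks of $P''[x,x]$ are $2Mb\times a+2t^2e_2$ and $-2M\ell(a)a$. Their norms are at most $2M$ and $2\sqrt3M$. By polarization, (2) holds with $L=4M$. Thus $L\rho/\mu=R$, and

$$h=196M\sqrt{\varepsilon+2\varepsilon^2}\le196\sqrt3\,(R/14)^{3/4}<47R^{3/4}.$$

*The iterates.* We have $t=0$ at $x_0$, and $P_1=0$ at all later iterates. Putting $y=-P(x)$ in (9), we find the Newton increment of $a$ and the new values of $c$ and $f$:

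$$(I+S)\dot a+c\times\dot a=-f,\qquad c^+=-M\ell(\dot a)\dot a,\qquad f^+=-c\times\dot a+\dot t^{\,2}e_2. \tag{10}$$

At the first step $c=0$, $\dot a=\varepsilon e_1$ and $\dot t=\sqrt\varepsilon$. This gives the case $k=1$ of

$$t_k=\sqrt\varepsilon,\qquad c_k=-e_k,\qquad f_k=(-1)^{k+1}\varepsilon e_{k+1}. \tag{11}$$

Suppose (11) holds for some $k\ge1$. Then $\dot t=0$, and $\dot a=(-1)^k\varepsilon e_{k+1}$ solves (10), because

$$(I+S)e_{k+1}-e_k\times e_{k+1}=e_{k+1}.$$

It follows that $c_{k+1}=-e_{k+1}$ and $f_{k+1}=(-1)^k\varepsilon e_{k+2}$. So (11) holds for all $k\ge1$.

The triple $(t,f,c)$ determines $x$. Hence $x_1,x_2,\dots$ has period six, while $\|P(x_k)\|\ge\|c_k\|=1$. Other values of $L,\mu,\rho$ with the same $R$ are obtained by rescaling. ∎

The failure is not caused by leaving the ball. Along the cycle $\|x_k\|^2\le\varepsilon+3\varepsilon^2+8\varepsilon^4$, so the whole cycle lies in $B_\rho$ when $R\ge1400$.

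### 2.2 Proof of Convergence

After a shift and rescaling we may assume $x_0=0$, $\rho=\mu=1$ and $L=R$. Put $g(x)=P(x)-P(0)$ and extend $g$ to complex points $\xi=x+iw$.

We use the Hermitian norm in the complex pre-image space. In the complex image space we use $\|y\|=\max_\theta\|\mathrm{Re}(e^{i\theta}y)\|$. Since $\mathrm{Re}\,Q(x+iw)=Q(x)-Q(w)$ and $Q$ is homogeneous, we have $\|Q(\xi)\|\le\frac R2\|\xi\|^2$.

By (5), $\mathrm{Im}\,g(x+iw)=g'(x)w$. Together with (3) and the second identity in (5), this gives

$$\|w\|\le\|\mathrm{Im}\,g(x+iw)\|,\qquad\|x\|\le\|g(x)\|\qquad\text{for }x\in B_1. \tag{12}$$

#### 2.2.1 Complex Solutions

The first inequality in (12) controls the imaginary part of a solution. The maximum principle then controls the real part.

**Lemma.** *For every complex $y$ with $\|y\|<1/10$, the equation $g(\xi)=y$ has exactly one solution $\xi=J(y)$ with $\|\mathrm{Re}\,\xi\|\le1/2$. The map $J$ is holomorphic, it is real for real $y$, and $\|J(y)\|\le6\|y\|$.*

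**Proof.** Let $\eta=\|y\|<1/10$, and let $\xi^0=x^0+iw^0$ be a solution with $\|x^0\|\le1/2$. By (12), $\|w^0\|\le\eta$. We claim that $\|x^0\|\le5\eta$. For $\eta=0$ this follows from (12), so assume $\eta>0$.

Consider the set

$$\Gamma=\{(\xi,\zeta)\in\mathbb C^{n+1}:\ g(\xi)=\mathrm{Re}\,y+\zeta\,\mathrm{Im}\,y\}.$$

It contains $(\xi^0,i)$. It is given by $n$ equations in $n+1$ complex unknowns, so it has no isolated points. Write $\zeta=\alpha+i\beta$, and let $K$ be the part of $\Gamma$ where

$$\|x-x^0\|^2+\eta^2\alpha^2\le8\eta^2,\qquad0\le\beta\le2. \tag{13}$$

On $K$ we have $\|x\|<1$, and hence $\|w\|\le\eta\beta$. So $K$ is compact. The function

$$U=\|x-x^0\|^2-\|w\|^2+\eta^2(\alpha^2-\beta^2+8\beta)$$

is the real part of the polynomial $\sum_j(\xi_j-x^0_j)^2+\eta^2(\zeta^2-8i\zeta)$. By the maximum principle on analytic sets without isolated points [Chirka, 1989], its minimum over $K$ is attained at a point where one of the inequalities (13) is an equality.

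We have $U(\xi^0,i)\le7\eta^2$, while on $K$

$$U\ge\|x-x^0\|^2+\eta^2\alpha^2+2\eta^2\beta(4-\beta).$$

The right-hand side is at least $8\eta^2$ if the first inequality in (13) is an equality, or if $\beta=2$. Therefore $K$ contains a point with $\beta=0$. At this point $w=0$, and (12) gives $\|x\|\le\eta+\eta|\alpha|$. Thus

$$\|x^0\|\le\eta+\eta|\alpha|+\|x-x^0\|\le\eta+\sqrt{2\cdot8\eta^2}=5\eta,$$

as claimed.

Consequently, for $\|y\|<1/10$ no solution lies on the boundary of the domain $\{\|x\|<1/2,\ \|w\|<1\}$. The degree of $g-y$ in this domain is therefore independent of $y$. It equals one for $y=0$, since by (12) the only solution is then the non-degenerate point $\xi=0$.

A holomorphic map with no boundary zeros has finitely many zeros in a bounded domain. Each has positive index, and the index is one only for a non-degenerate zero [Lloyd, 1978]. So the solution exists, is unique and is non-degenerate. The inverse function theorem makes $J$ holomorphic. Finally, $\|J(y)\|\le\sqrt{26}\,\eta$, and $J(y)$ is real for real $y$ by (12). ∎

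For $\|y\|\le1/20$ and $\|y'\|<1/20$ the Lemma gives $\|J(y+y')-J(y)\|\le0.9$. By the Schwarz lemma,

$$\|J(y+y')-J(y)\|\le18\|y'\|. \tag{14}$$

#### 2.2.2 Iterates as Holomorphic Curves

The idea is to include each iterate in a holomorphic curve which approximately solves $g(\xi)=\sigma u$. A Newton step then becomes a division by $\sigma^2-s^2$, and the maximum principle bounds the result.

**Proof of part (a).** Write $-P(0)=su$ with $\|u\|=1$; we may assume $s>0$. Put $r=1/25$. Condition (6) and $R\ge256$ give

$$s\le R^{-1/4}/64,\qquad Rs^4\le2^{-24},\qquad s<r/10.$$

All functions of $\sigma$ below are holomorphic in the disc $|\sigma|<r$ and continuous on its closure. Define

$$\varphi(\sigma)=J(\sigma u),\qquad A(\sigma)=g'(\varphi(\sigma)),\qquad x_*=\varphi(s).$$

The point $x_*$ is a real solution of (1). By (5), for $\tau\ne0$,

$$g(\varphi+\tau D)=\sigma u+\tau y\quad\Longleftrightarrow\quad AD+\tau Q(D)=y. \tag{15}$$

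For $k\ge1$ we construct functions $D_k(\sigma)$ and $y_k(\sigma)$ such that

$$AD_k+\sigma^2Q(D_k)=y_k,\qquad x_k=x_*+s^2D_k(s),\qquad d_k:=\max_{|\sigma|\le r}\|D_k(\sigma)\|\le325. \tag{16}$$

These relations imply $\|x_k\|\le6s+325s^2<1/2$, so the next Newton step is defined.

*Start.* Let $v=g'(0)^{-1}u=\varphi'(0)$. Then $\|v\|\le1$, $x_1=sv$, and $g(\sigma v)=\sigma u+\sigma^2Q(v)$. Put

$$D_1=\frac{\sigma v-\varphi(\sigma)}{\sigma^2},\qquad y_1=Q(v).$$

Then (16) holds, with $d_1\le7/r=175$.

*One step.* Let (16) hold for $k$. Suppose that we have a function $E_k$ with

$$AE_k+s^2Q(E_k)=y_k,\qquad E_k(\pm s)=D_k(\pm s). \tag{17}$$

Define

$$D_{k+1}=\frac{s^2(E_k-D_k)}{\sigma^2-s^2},\qquad y_{k+1}=s^2Q(D_k-D_{k+1}). \tag{18}$$

The singularities at $\sigma=\pm s$ are removable. Substitute $E_k=D_k+\nu D_{k+1}$, where $\nu=(\sigma^2-s^2)/s^2$, into (17). Subtract the first equation of (16) and divide by $\nu$. We obtain

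$$AD_{k+1}+s^2P''[D_k,D_{k+1}]+(\sigma^2-s^2)Q(D_{k+1})=s^2Q(D_k), \tag{19}$$

which holds at $\sigma=\pm s$ by continuity. After rearrangement, (19) is the first equation of (16) for $k+1$.

At $\sigma=s$, equation (19) says that

$$P'(x_k)\,s^2D_{k+1}(s)=Q(x_k-x_*).$$

By (5), the pure Newton step satisfies $P'(x_k)(x_{k+1}-x_*)=Q(x_k-x_*)$. This proves the second equation of (16) for $k+1$.

The maximum principle applied to (18) gives

$$d_{k+1}\le\frac{s^2\big(\max\|E_k\|+d_k\big)}{0.99\,r^2}. \tag{20}$$

It remains to construct $E_k$ and to estimate it.

*The case $k=1$.* The residual $s^2y_1$ may be large, so we apply the Lemma to the ball of radius $1/2$ around $x_1$. After rescaling, it gives a holomorphic map $J_1$ on $\|y\|<1/20$ such that

$$g(J_1(y))=g(x_1)+y,\qquad\|J_1(y)-x_1\|\le6\|y\|.$$

The solution is unique among points with $\|\mathrm{Re}\,\xi-x_1\|\le1/4$. Since $|\sigma-s|\le1.1r<1/20$, we can put

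$$s^2E_1=J_1\big((\sigma-s)u\big)-\varphi(\sigma).$$

We have $g(x_1)+(\sigma-s)u=\sigma u+s^2y_1$, so (15) gives the first equation of (17). At $\sigma=\pm s$, uniqueness gives $J_1((\sigma-s)u)=\pm sv$, which proves the second.

Also $s^2\|E_1\|\le s+6(r+s)+6r\le12.7r$ and $s^2d_1\le0.07r$. By (20), $d_2\le13/r=325$.

*The case $k\ge2$.* Let $m_k=\max\{d_{k-1},d_k\}\le325$. By (18),

$$\|y_k\|\le2Rs^2m_k^2,\qquad s^2\|y_k\|\le2^{-23}\cdot325^2<1/20.$$

So we can put

$$s^2E_k=J(\sigma u+s^2y_k)-\varphi(\sigma).$$

The first equation of (17) follows from (15). At $\sigma=\pm s$, the point $\varphi+s^2D_k$ solves $g(\xi)=\sigma u+s^2y_k$ and has norm less than $1/2$. Uniqueness in the Lemma gives the second equation of (17).

By (14), $\|E_k\|\le36Rs^2m_k^2$. Now (20) yields

$$d_{k+1}\le632\big(36Rs^4m_k^2+s^2m_k\big)\le\frac{m_k^2}{730}+\frac{m_k}{6\sqrt R}\le\frac{m_k}2. \tag{21}$$

This completes the induction and shows that $d_k\le325\cdot2^{-\lfloor(k-1)/2\rfloor}$. Since $\|x_k-x_*\|\le s^2d_k$, returning to the original scale gives (7). ∎

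Inequality (21) also gives the rate announced after the Theorem. The numbers $q_k=m_k/325\le1$ do not increase, and $q_{k+2}\le0.62\,q_k^2$ as long as $q_k\ge R^{-1/2}$. So $q_k<R^{-1/2}$ after $O(\log\log R)$ steps. In the original scale this implies $\|x_k-x_*\|<0.08\,\mu/L$. From then on, the estimate $\|x_{k+1}-x_*\|\le\frac L{2\mu}\|x_k-x_*\|^2$ gives quadratic convergence.

### 2.3 Under-Determined Systems

The first inequality in (12) fails when the derivative has a kernel. In fact, one additional unknown is enough to keep the radius bounded. Take Euclidean norms and

$$P(p,q,t)=\begin{pmatrix}p-t-qt\\ q+pt+t^2+6\end{pmatrix},\qquad P'=\begin{pmatrix}1&-t&-1-q\\ t&1&p+2t\end{pmatrix}.$$

The first two columns show that (3) holds in the whole space with $\mu=1$. The Frobenius norm gives (2) with $L=3$.

At both points $\pm(1,0,1)$ the residual is $(0,8)$. At $(1,0,1)$ the vector $z=(2,0,2)$ solves $P'z=P$. It is the sum of the rows of $P'$, so it has minimal norm. At $-(1,0,1)$ the vector $-z$ solves the corresponding system and equals the second row minus the first. Hence the pure method alternates between these two points.

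Thus for under-determined quadratic systems the convergence radius of the pure method is at most $24\mu^2/L$, even when $\rho=\infty$. On this class Proposition 1 can be improved by a constant factor at most.

### 2.4 Choice of Norms

For square systems the pure Newton iterates do not depend on the norms. One might therefore try to deduce part (a) from the Kantorovich or Mysovskikh theorem by choosing norms adapted to the system. This cannot give an exponent above $1/2$.

Keep the linear and quadratic terms of (8), and change the constant term to

$$P(0)=-\delta\,(0,\,e_1+e_2,\,0).$$

Then $z_0=-(0,\delta e_1,0)$. Let $T=P'(0)^{-1}P''[z_0,\cdot\,]$, so that $P'(\tau z_0)=P'(0)(I+\tau T)$. In any pair of norms, $\|T\|$ is at most the value of $h$ computed in those norms. So the spectral radius of $T$ is a lower bound on all such values of $h$.

At the complex point $(0,\lambda e_1,0)$ we have $c=\theta e_1$ with $\theta=-M\lambda^2$. The determinant of the second equation in (9) is $\theta^2+2\theta+2$, which vanishes at $\theta=-1\pm i$. Hence $T$ has an eigenvalue of modulus $2^{-1/4}\delta\sqrt M$.

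Take $\delta=2^{5/4}M^{-1/2}$. Then $h\ge2$ in every pair of norms, so neither classical theorem applies at $x_0$. In Euclidean norms, however,

$$h=196\sqrt2\,M\delta<177\sqrt R,$$

and part (a) applies for all large $R$.

### 2.5 Connection with Step-Size Control

Fast convergence in part (a) relies on letting the residual grow. The following Rosenbrock-type example shows what it costs to forbid this; cf. the discussion of residual monotonicity in [Deuflhard, 2004]. Take Euclidean norms, $x_0=0$, $\rho=1$ and

$$P(t,q)=\big(t-s,\ M(q-t^2/2)\big),\qquad M\ge1,\quad s>0.$$

Conditions (2), (3) hold with $L=M$ and $\mu=1/2$, so $R=2M$ and $h=4Ms$.

Consider any step-sizes $\gamma_j\in[0,1]$ that keep $\|P(x_j)\|\le\|P(x_0)\|=s$. With $\Delta_j=\gamma_j|P_1(x_j)|$, method (4) gives

$$|P_1(x_{j+1})|=(1-\gamma_j)|P_1(x_j)|,\qquad|P_2(x_{j+1})|=(1-\gamma_j)|P_2(x_j)|+\tfrac M2\Delta_j^2.$$

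Let $k$ be the first index with $|P_1(x_k)|\le s/2$. Then $\sum_{j<k}\Delta_j\ge s/2$ and $\prod_{j<k-1}(1-\gamma_j)>1/2$. The bounds on the residual at $x_{k-1}$ and $x_k$ imply

$$\frac M4\sum_{j<k-1}\Delta_j^2\le s,\qquad\frac M2\Delta_{k-1}^2\le s.$$

By the Cauchy–Schwarz inequality, $s^2/4\le6ks/M$, that is, $k\ge h/96$.

So every such rule needs at least $h/96$ steps to halve the residual. The count $2h$ in Proposition 2 is therefore optimal in order among these rules, already for two quadratic equations. On the boundary of the ball (6) they need order $R^{3/4}$ steps, whereas the pure method reaches quadratic convergence in $O(\log\log R)$ steps.

## 3 Conclusions

For square quadratic systems with Euclidean pre-image norm and fixed $L,\mu$, the convergence radius of the pure Newton method grows exactly as $\rho^{3/4}$ for large $\rho$. It exceeds the classical radius by an unbounded factor, and a cycle in seven unknowns prevents it from reaching the linear radius of the damped method. For under-determined quadratic systems the radius remains bounded. We have not tried to optimize the constants $1/64$ and $47$.
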